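# Mixed-Profile Recovery of Permutation Iterates at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees $q$ random edges of a uniform permutation $\pi$ of $[N]$, submits one batch of at most $b=m-h$ queries, and has to list $m$ pairs $(r,\pi^k(r))$ with distinct starts. Here $m=\lfloor N^\gamma\rfloor$ and $h=\lfloor N^\delta\rfloor$ for fixed $0<\delta\le\gamma<1$. Wan, Liu, and Hu found a sharp sample threshold for fixed $k$ and left growing depth open. We determine the optimal success probability up to $o(1)$, uniformly over all integers $k\ge2$, for every $q$ outside two critical windows.

This locates the exact limit of their $0$–$1$ law. With an explicit corrected threshold, the law holds for all $k\le k_{\max}$ if and only if $\log k_{\max}=Ne^{-\omega(\sqrt{\log N})}$. Over depths up to $\exp(Ne^{-c\sqrt{\log N}})$, with $c>0$ fixed, the best success probability below the threshold tends to $e^{-c^2/2}$. For unrestricted depths we classify all limiting success curves on the scale $N\log N$, and some of them have no jump. The lower bound shows that a learner gains essentially nothing from any guess except replacing $\pi^k$ by one small power $\pi^t$, where $t$ is determined by $k$ and $N$.

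## 1 Introduction

There are two ways to name $\pi^k(r)$ from a partial table of a permutation. One can follow $k$ known edges. Alternatively, one can follow $t$ known edges and bet that the length of the cycle through $r$ divides $k-t$. Wan, Liu, and Hu [12] proved that guessing is useless at fixed depth $k$, and obtained a sharp sample threshold by counting revealed walks. We ask how far in $k$ such a threshold extends, and what replaces it afterwards.

Consider $m=\lfloor N^{1/2}\rfloor$ outputs and a batch of $m-\lfloor N^{1/5}\rfloor$ queries. At depth $3$, the threshold of [12] is asymptotic to $N^{3/4}$. We will see that it is about $0.93N$ at depth $\lfloor\log N\rfloor$, where the fixed-depth formula would give about $0.61N$. It reaches $\frac12N\log N$ at depth $\sqrt N$. It then stays there for a long time, for instance at every depth up to $\exp(N^{0.99})$.

Now take a prime $p\sim\log N$, and let $k$ be $\operatorname{lcm}(1,\dots,N)$ with all factors of $p$ removed. With $\theta N\log N$ samples, the optimal success probability tends to $e^{\theta-1/2}$ for $0\le\theta<1/2$. It rises continuously to one, so this depth has no sharp threshold.

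Two obstacles stand in the way of a lower bound at all depths. The first is that a single guess can be correct with constant probability. The posterior bound in [12] is of order at least $k^2/N$, and at large depths no bound on one output can give the right answer. We therefore examine the whole list. Lemma 4.5 shows that a list spread over $s\ge2$ revealed paths succeeds with probability at most $1/s$, unless it shifts all its starts on those paths by one common offset. This holds for every $k$.

The second obstacle is that the learner chooses the offset after seeing the data. Lemma 4.7 shows that only one offset can work with nonvanishing probability. We call it the *alias* of $k$. It then remains to identify the cycles that a list must meet, and to compute the probability that all their lengths divide $k-t$.

**Contributions.** Items (i)–(iii) concern one batch and the profile $m=\lfloor N^\gamma\rfloor$, $h=\lfloor N^\delta\rfloor$, $b=m-h$.

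(i) **Optimal success at every depth.** Theorem 3.1 gives the optimal success probability up to $o(1)$, uniformly in $k$, outside two critical windows.

(ii) **The exact depth barrier.** Corollary 3.2 extends the $0$–$1$ law to all depths up to $\exp(Ne^{-\omega(\sqrt{\log N})})$ and shows that this range is optimal. It also gives the limit $e^{-c^2/2}$ at the barrier.

(iii) **All limiting success curves.** Theorem 5.1 characterizes the curves that occur on the scale $N\log N$, and constructs depths realizing each one.

(iv) **A contrast with adaptive queries.** Proposition 5.2 shows that $m-1$ fully adaptive queries already give constant success probability at some depths in $[N,\exp(N^{1/u})]$, for fixed $u>1$. With $o(N)$ revealed edges, the best constant is the Dickman value $\rho(u)$.

**Organization.** Section 2 sets up paths, sample scales, and aliases. Section 3 states the main theorem and the barrier, and Section 4 proves them. Section 5 covers limiting curves and adaptive queries. Sections 6 and 7 discuss earlier work and remaining questions. Appendix A proves two arithmetic estimates.

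## 2 Model and Notation

Fix $0<\delta\le\gamma<1$, and put $m=\lfloor N^\gamma\rfloor$, $h=\lfloor N^\delta\rfloor$, and $b=m-h$. The case $\delta<\gamma$ is the mixed profile of [12], and $\delta=\gamma$ is its passive-only baseline. Logarithms are natural, $(n)_i$ is the falling factorial, and $N$ is always sufficiently large.

"With high probability" (w.h.p.) means with probability $1-o(1)$. Error terms may depend on fixed constants such as $\gamma,\delta,\varepsilon$. They are uniform in the depth, the sample size, and the learner. To prove uniformity we take an arbitrary sequence of these and pass to subsequences when convenient.

### 2.1 Samples, the batch, and optimal success

**Definition 2.1 (List recovery [12]).** The permutation $\pi$ of $[N]$ is uniform. The learner receives $(X_i,\pi(X_i))$ for $q$ independent uniform points $X_i$, which are independent of $\pi$. It then chooses at most $b$ points at once and learns their images. It succeeds if it outputs $m$ pairs $(r,\pi^k(r))$ with distinct starts $r$. Let $S(k,q)$ be the largest possible success probability.

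Write $D$ for the set of sampled points and $P=\pi|_D$. Let $U$ be the set of queried points outside $D$, and put $M=\pi|_{D\cup U}$.

**Remark 2.2 (Scope).** The learner knows $k$ and has unlimited computation. Success is averaged over $\pi$, so we may take the learner to be deterministic. Samples can be ignored, so $S(k,q)$ is nondecreasing in $q$.

### 2.2 Open paths and revealed walks

The graph of a partial injection $M$ splits $[N]$ into *closed cycles* and $n=N-|\operatorname{dom}M|$ *open paths*. An isolated vertex counts as a path, and the size $|A|$ of a path is its number of vertices.

A completion of $M$ joins the last vertex of each path to the first vertex of some path. Completions therefore correspond to permutations $\sigma$ of the $n$ paths. Every completion is equally likely to produce the observed transcript, so $\sigma$ is conditionally uniform. The same holds for $P$ before the batch.

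For $j\ge0$, let $W_j(M)$ count the vertices $r$ for which $M^j(r)$ is defined. Thus
$$W_j(M)=\#\{\text{vertices on closed cycles}\}+\sum_{A\text{ open}}(|A|-j)_+ .$$

**Definition 2.3 (Aligned list).** A list is *aligned with offset* $t'\in\mathbb Z$ if each of its pairs that starts on an open path has the form $(r,M^{t'}(r))$.

If an aligned list has $m$ distinct starts, then $W_{|t'|}(M)\ge m$.

### 2.3 Sample scales and the alias of a depth

Put $x_0=0$, $x_1=h/N$, and
$$x_j=\max\{(m/N)^{1/(j-1)},(h/N)^{1/j}\}\qquad(j\ge2).$$
For fixed $j\ge2$, the threshold in [12] is $Nx_j$. With the convention $N/0=\infty$, define
$$\lambda_\infty=\log\min\{m,N/b\},\qquad \lambda_j=\min\Big\{\log\frac1{1-x_j},\,\lambda_\infty\Big\},\qquad Q_j=N\lambda_j,\qquad Q_\infty=N\lambda_\infty. \tag{2.1}$$
Then $\lambda_\infty\sim\kappa\log N$, where $\kappa=\min\{\gamma,1-\gamma\}$ if $\delta<\gamma$, and $\kappa=\gamma$ if $\delta=\gamma$.

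For every $j\ge0$,
$$\frac{j-1}{\log N}\le\frac1{1-x_j}\le j+1. \tag{2.2}$$
This is immediate for $j\le1$. For $j\ge2$, use $N^{-1/(j-1)}\le x_j\le e^{-1/j}$ and $u/(1+u)\le1-e^{-u}\le u$.

For an integer $K$, let $\tau_N(K)$ count the $\ell\in[N]$ that divide $K$. In particular, $\tau_N(0)=N$. Define
$$\Lambda_K(Y,Z)=\sum_{Y<\ell\le Z,\ \ell\nmid K}\frac1\ell .$$

**Definition 2.4 (Alias).** The *alias* of $k$ is the integer $t\in[-N,N]$ that maximizes $\tau_N(k-t)$. In case of a tie we take the least one.

Common divisors of $k-t_1$ and $k-t_2$ divide $t_1-t_2$. Hence, for distinct integers $t_1,t_2\in[-N,N]$,
$$\tau_N(k-t_1)+\tau_N(k-t_2)\le N+3\sqrt N. \tag{2.3}$$
In particular, a depth $k\le N$ is its own alias.

## 3 Main Results

The main theorem involves two sample scales. At $Q_{|t|}$, the learner can reveal enough walks to bet on the alias. At $Q_\infty$, it can reveal whole cycles containing $m$ vertices, which gives correct answers at every depth.

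**Theorem 3.1 (Optimal success at every depth).** *Assume the following setting:*

- *The exponents $0<\delta\le\gamma<1$ and the margin $\varepsilon\in(0,1)$ are fixed.*
- *The depth $k\ge2$ is an arbitrary integer, and $t$ is its alias.*
- *For a sample size $q\ge0$, put $\Lambda(k,q)=\Lambda_{k-t}(Ne^{q/N}/m,\,N)$.*

*Then, uniformly in $k$ and $q$ as $N\to\infty$:*

- **Part 1 (Below the alias scale).** *If $q<(1-\varepsilon)Q_{|t|}$, then $S(k,q)=o(1)$.*
- **Part 2 (Arithmetic regime).** *If $q\le(1-\varepsilon)Q_\infty$, then*
$$S(k,q)\le e^{-\Lambda(k,q)}+o(1).$$
*If also $q\ge(1+\varepsilon)Q_{|t|}$, then $S(k,q)=e^{-\Lambda(k,q)}+o(1)$.*
- **Part 3 (Above the closing scale).** *If $q\ge(1+\varepsilon)Q_\infty$, then $S(k,q)=1-o(1)$.*

**Corollary 3.2 (Exact depth barrier).** *Fix $\gamma,\delta,\varepsilon$ as above, and fix $c>0$.*

- **Part 1 (Upper bound).** *Uniformly over $k\ge2$ and $q\ge(1+\varepsilon)Q_k$, we have $S(k,q)=1-o(1)$.*
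- **Part 2 (Lower bound and its limit).**
$$\max\Big\{S(k,q):\ 2\le k\le\exp\big(Ne^{-c\sqrt{\log N}}\big),\ q\le(1-\varepsilon)Q_k\Big\}\longrightarrow e^{-c^2/2}.$$
*At a suitable depth, a learner with no samples and no queries attains this limit.*

*Consequently, the $0$–$1$ law at $Q_k$ holds uniformly for $2\le k\le k_{\max}(N)$ if and only if*
$$\frac{\log(N/\log k_{\max})}{\sqrt{\log N}}\to\infty .$$

By (2.1), $Q_k\sim Nx_k$ exactly when $x_k\to0$. The uncorrected formula of [12] therefore agrees with $Q_k$ precisely for $k=o(\log N)$.

**Proof architecture.** Put $\lambda=q/N$ and ignore logarithmic factors. Below $Q_\infty$, one batch leaves about $Ne^{-\lambda}$ open paths, each of size at most about $e^\lambda$. A list must use about $me^{-\lambda}$ of them, and above $Q_{|t|}$ it needs no more. That many paths meet the cycles longer than $Ne^\lambda/m$ and miss the shorter ones. Alignment and uniqueness of the alias then reduce success to one event: the lengths of all those cycles divide $k-t$. A Poisson approximation gives its probability.

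## 4 Proof of the All-Depth Formula

We use two earlier results.

**Fact 4.1 (Fixed depth [12, Sections 3 and 4]).** *Fix $j\ge2$ and $\varepsilon\in(0,1)$. Then $S(j,q)=o(1)$ uniformly for $q\le(1-\varepsilon)Nx_j$. For $q\ge(1+\varepsilon)Nx_j$, the packing learner of [12] obtains $W_j(M)\ge m$ w.h.p.*

**Fact 4.2 (Poisson approximation [1]; see [9, Theorem 1.20]).** *Let $Z=o(N')$. Uniformly over sets $I$ of positive integers at most $Z$, a uniform permutation of $N'$ points has no cycle length in $I$ with probability $\exp(-\sum_{\ell\in I}1/\ell)+o(1)$.*

We also use two elementary properties of $\pi$. The cycle through a given point has length uniform on $[N]$, and the expected number of $\ell$-cycles is $1/\ell$.

It is convenient to draw a Poisson number of samples, with mean $N\lambda$. In this *rate-$\lambda$ model*, vertices lie in $D$ independently with probability $x=1-e^{-\lambda}$.

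To justify the change, we may assume $q\le2N\log N$ by monotonicity. Put $N\lambda_\pm=(q\pm(q^{2/3}+\log N))_+$. By Chebyshev's inequality, $S(k,q)$ lies between the optimal success probabilities at rates $\lambda_-$ and $\lambda_+$, up to $o(1)$. Replacing $q/N$ by $\lambda_\pm$ changes $\Lambda(k,q)$ by $o(1)$. Every nonzero $Q_j$ is at least $h$, so the hypotheses of Theorem 3.1 persist with margin $\varepsilon/2$. It therefore suffices to prove the theorem in the rate-$\lambda$ model.

In Sections 4.1 and 4.2 we assume $\lambda\le(1-\varepsilon)\lambda_\infty$. We write
$$w=e^\lambda\log^2N,\qquad Y=Ne^\lambda/m,\qquad C=4/\varepsilon .$$
Under this assumption, $w\le m^{1-\varepsilon}\log^2N$ and $N/m\le Y\le Nm^{-\varepsilon}$.

### 4.1 Path sizes and walk supply

**Lemma 4.3 (Regular transcripts).** *For every batch rule, w.h.p. the following hold:*

(a) *the number $n$ of open paths of $M$ lies in $[\frac12Ne^{-\lambda},2Ne^{-\lambda}]$;*

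(b) *every open path has size at most $w$;*

(c) *the closed cycles contain at most $w$ vertices in total.*

We call such an $M$ *regular*.

*Proof.* The number $n_0=N-|D|$ of open paths of $P$ is binomial with mean $Ne^{-\lambda}\ge N/m$. Hence $n_0\sim Ne^{-\lambda}$ w.h.p. On that event,
$$b/n_0\le2e^{\lambda-\lambda_\infty}\le N^{-\varepsilon\kappa/2}.$$
Since $n_0-b\le n\le n_0$, this proves (a).

Put $a=\lceil2e^\lambda\log N\rceil$. A path of $P$ with more than $a$ vertices contains $a$ distinct consecutive vertices of $D$. Such a path exists with probability at most $Nx^a\le1/N$.

Call a path of $P$ *queried* if its last vertex is in $U$. Given the sample, the expected number of sequences of $J$ distinct queried paths that follow one another in $\pi$ is
$$\frac{(|U|)_J}{(n_0)_{J-1}}\le b\,(b/n_0)^{J-1}.$$
This is $o(1)$ for a large constant $J$. An open path of $M$ is a concatenation of paths of $P$, all queried except the last. Thus w.h.p. every open path has size at most $Ja\le w$, which proves (b).

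The expected number of vertices on closed cycles of $P$ is $\sum_{\ell=1}^Nx^\ell\le e^\lambda$. By Markov's inequality it is at most $w$ w.h.p. Now expose the batch answers one at a time. Each closes a cycle with conditional probability at most $1/(n_0-b)$. So w.h.p. none does, which proves (c). ∎

**Lemma 4.4 (Walk supply at all lengths).** *Uniformly over integers $j\ge0$:*

(a) *If $\lambda<(1-\varepsilon)\lambda_j$, then $W_j(M)<m$ w.h.p. for every batch rule.*

(b) *If $\lambda\ge(1+\varepsilon)\lambda_j$, then for some batch rule, w.h.p. there are $m$ vertices counted by $W_j(M)$ that together meet at most $me^{-\lambda}\log^CN$ open paths.*

*Proof.* We first dispose of large parameters.

In (a), inequality (2.2) gives $e^\lambda\le(j+1)^{1-\varepsilon}$. If $j>(\log N)^{3/\varepsilon}$, then $w<j$. A regular $M$ then has $W_j(M)\le w<m$.

In (b), we have $\lambda_j<\lambda_\infty$, so (2.2) gives $j\le1+e^{\lambda/(1+\varepsilon)}\log N$. Suppose that $e^\lambda\ge\log^CN$. Then $j\le e^\lambda/6$, and we submit the empty batch. The open paths of a regular $M$ have average size at least $(N-w)/n\ge e^\lambda/3$. Hence the $\lceil6me^{-\lambda}\rceil\le n$ largest paths contribute at least $m$ to $W_j(M)$, as required. If instead $e^\lambda<\log^CN$, the bound on the number of paths is automatic, and we need only $W_j(M)\ge m$.

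In all remaining cases, $j$ and $e^\lambda$ are at most $(\log N)^{O(1)}$, and $\lambda_j=-\log(1-x_j)$. We may assume that $j$ is constant or tends to infinity.

*Constant $j$.* Here $\lambda_j=(1+o(1))x_j$. The case $j=0$ is trivial. For $j=1$, use $W_1(M)=|D|+|U|$ and concentration of $|D|$. For $j\ge2$, use Fact 4.1 and concentration of the number of samples, noting that a learner with $W_j(M)\ge m$ can solve the depth-$j$ task.

*Growing $j$.* Put $a=j-1$ if $\delta<\gamma$, and $a=j$ if $\delta=\gamma$. Eventually $x_j^a=m/N$. Let $\varphi(u)=-\log(1-e^{-u})$, so that
$$x^a=e^{-a\varphi(\lambda)},\qquad a\varphi(\lambda_j)=\log(N/m).$$
We have $-\varphi'(u)=1/(e^u-1)\ge\varphi(u)$. Treating $v\le1$ and $v\ge1$ separately gives, for $\eta\in(0,1)$,
$$\varphi(u)-\varphi(v)\ge\frac{\eta v}{e^v-1}\ge\frac\eta2\min\{1,\varphi(v)\}\qquad(0<u\le(1-\eta)v). \tag{4.1}$$

For (a), apply (4.1) with $v=\lambda_j$ and $\eta=\varepsilon$. It yields
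$$Nx^a\le m\exp\big(-\tfrac\varepsilon2\min\{a,\log(N/m)\}\big)=o(m/j),$$
which is also true when $\lambda=0$. A revealed $j$-walk on an open path leaves from $j$ distinct vertices of $D\cup U$. The expected number of such walks with at most one of these vertices in $U$ is at most $jNx^a=o(m)$. When $\delta=\gamma$, this uses $U=\emptyset$.

Every other such walk uses an edge from one queried path to another. Given the sample, the expected number of these edges is at most $b^2/n_0$, and each lies on at most $j$ walks. W.h.p.,
$$jb^2/n_0\le2jm^2e^\lambda/N=o(m).$$
Closed cycles contribute at most $w=o(m)$ w.h.p. Markov's inequality now proves (a).

For (b), we claim that $a(\varphi(\lambda_j)-\varphi(\lambda))\to\infty$. This is immediate when $a\varphi(\lambda)\le\frac12\log(N/m)$. Otherwise it follows from (4.1) with $v=\lambda$ and $\eta=\varepsilon/2$. Thus $(x/x_j)^a\to\infty$, and the definition of $x_j$ gives
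$$Nx^{j-1}/m\to\infty,\qquad Nx^j/h\to\infty .$$

Condition on $\pi$ and let $i\in\{j-1,j\}$. The count $W_i(P)$ is a sum of $N$ indicators. Each has mean at least $x^i$ and is independent of all but at most $2i-1$ of them. The variance is therefore at most $2i$ times the mean. Since $j=o(h)$, Chebyshev's inequality gives $W_{j-1}(P)\ge m$ and $W_j(P)\ge h$ w.h.p.

Exactly $W_{j-1}(P)-W_j(P)$ paths of $P$ have size at least $j$. As in [12], query the last vertices of $b$ of them, or of all of them if there are fewer. Each query completes a different $j$-walk, so
$$W_j(M)\ge\min\{W_j(P)+b,\ W_{j-1}(P)\}\ge m.\qquad∎$$

### 4.2 Alignment and the cycles met by a list

The next lemma requires neither regularity nor a bound on $k$.

**Lemma 4.5 (Alignment).** *Let $M$ be any partial injection with $n$ open paths, and let $\pi$ be a uniform completion.*

(a) *If $r$ and $r'$ lie on different open paths, then $\mathbb P[\pi^k(r)=r']\le1/n$.*

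(b) *Suppose the starts of a fixed list meet $s\ge2$ open paths. If the list is not aligned with any offset, then it is correct with probability at most $1/s$.*

*Proof.* (a) Let $A$ and $B$ be the paths containing $r$ and $r'$. Delete $B$ from the cycle notation of $\sigma$, and condition on the result. There are $n$ equally likely ways to restore $B$: as a fixed point, or after one of the other $n-1$ paths.

Only an insertion into the cycle of $A$ can give $\pi^k(r)=r'$. All those insertions create a cycle of $\pi$ with the same length $L$. They place $r'$ at distinct forward distances from $r$, all in $\{1,\dots,L-1\}$. At most one of these distances is congruent to $k$ modulo $L$.

(b) A pair from an open path to a closed cycle is never correct. A pair joining different open paths is covered by (a), since $n\ge s$. So assume that every pair starting on an open path stays on it. Each such pair has an offset, and the offsets are not all equal. Because $s\ge2$, we can select one pair on each of the $s$ paths so that the selected offsets are not all equal.

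Suppose that the list is correct. Let two of these paths, $A_1$ and $A_2$, lie on a common cycle of length $L$. Their selected offsets satisfy
$$t_1\equiv k\equiv t_2\pmod L,\qquad |t_1-t_2|<|A_1|+|A_2|\le L.$$
Hence $t_1=t_2$.

Deleting all other paths from the cycle notation of $\sigma$ leaves a uniform permutation of the $s$ paths. We have shown that it must preserve the set of paths carrying any one selected offset. This is a fixed set of some size $0<i<s$. It is preserved with probability $1/\binom si\le1/s$. ∎

We will use the following standard description of the cycle of $\sigma$ through a path $A$.

$(\ast)$ *Order the other $n-1$ paths uniformly, and independently choose $i$ uniformly from $\{0,\dots,n-1\}$. The cycle is distributed as $A$ followed by the first $i$ paths.*

**Lemma 4.6 (Cycle cutoff).** *Fix a regular $M$, mark $s$ of its open paths, and let $\pi$ be a uniform completion.*

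(a) *If $s\ge m/(2w)$, then w.h.p. every cycle longer than $Y\log^6N$ contains a marked path.*

(b) *If $s\le me^{-\lambda}\log^CN$, then w.h.p. every marked path lies on a cycle longer than $Y/\log^{C+1}N$.*

*Proof.* (a) Since $Y\log^6N>w$, a cycle of this length is not closed in $M$. It therefore consists of $i\ge Y\log^6N/w$ open paths. The expected number of $i$-cycles of $\sigma$ with no marked path is
$$\frac{(n-s)_i}{i\,(n)_i}\le e^{-si/n}.$$
Regularity gives
$$\frac{si}n\ge\frac m{2w}\cdot\frac{Y\log^6N}w\cdot\frac{e^\lambda}{2N}=\frac{\log^2N}4 .$$
Summing over $i\le N$ proves (a).

(b) Put $y=Y/\log^{C+1}N$ and apply $(\ast)$ to a marked path. Let $\nu$ be the first index at which the ordered paths have total size greater than $y$.

Before each of the first $\nu$ draws, the undrawn paths contain at least $N-2w-y\ge N/2$ vertices. Each of these draws thus has conditional mean size at least $N/(2n)$. The total size of the first $\nu$ paths is at most $y+w$, so $\mathbb E\nu\le2n(y+w)/N$.

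The cycle has length at most $y$ only if $i<\nu$, which has probability at most $2(y+w)/N$. A union bound over marked paths gives
$$\frac{2s(y+w)}N\le\frac2{\log N}+\frac{2m\log^{C+2}N}N=o(1).\qquad∎$$

### 4.3 Divisibility of long cycles

Put
$$T=\sqrt{\log N},\qquad Z_0=Ne^{-T},\qquad Z_1=N/\log^2N .$$
Let $\mathcal E_K(y)$ be the event that every cycle of $\pi$ longer than $y$ has length dividing $K$.

For each prime, take its least power that does not divide $K$. Let $\mathcal P(K)$ be the set of those powers that are at most $N$, with $\mathcal P(0)=\emptyset$. Its elements are pairwise coprime. An integer $\ell\le N$ fails to divide $K$ exactly when it is a multiple of one of them. With $\beta(K)=\sum_{d\in\mathcal P(K)}1/d$, it follows that
$$N-\tau_N(K)\le\beta(K)N. \tag{4.2}$$
Lemma A.1 proves that, uniformly in $K$ and $1\le y\le z\le N$,
$$\Lambda_K(y,z)\le\beta(K)\big(1+\log(z/y)\big),\qquad \min\{\beta(K),\tfrac12\}=O\Big(\frac{1+\Lambda_K(Z_0,Z_1)}T\Big). \tag{4.3}$$

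**Lemma 4.7 (Divisibility and uniqueness of the alias).**

(a) *Let $1\le y,y'\le Z_0$ with $|\log(y/y')|=O(\log\log N)$. Then, uniformly in $K$,*
$$\mathbb P[\mathcal E_K(y')]=e^{-\Lambda_K(y,N)}+o(1).$$

(b) *Let $t$ be the alias of $k$. W.h.p. there is no integer $t'\ne t$ with $|t'|\le Z_1$ for which $\mathcal E_{k-t'}(Z_0)$ holds.*

*Proof.* (a) We may assume that $\Lambda_K(Z_0,Z_1)$ either tends to infinity or stays bounded. In the first case both sides tend to zero, by Fact 4.2.

In the second case, (4.3) gives $\beta(K)=O(1/T)$. The nondivisors of $K$ between $y$ and $y'$, together with those in $(Z_1,N]$, then have reciprocal sum $O((\log\log N)/T)=o(1)$. So w.h.p. none of them is a cycle length. Apply Fact 4.2 to the nondivisors in $(y',Z_1]$.

(b) W.h.p. the cycle through $1$ has length $L\in[N/\log N,\ N-N/\log N]$. Condition on such a cycle. Since $L>Z_0$, the event $\mathcal E_{k-t'}(Z_0)$ forces $t'\equiv k\pmod L$. Since $L>2Z_1$, at most one candidate $t'$ remains.

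Suppose that this candidate differs from $t$. Maximality of $\tau_N(k-t)$ and (2.3) give $\tau_N(k-t')\le(\frac12+o(1))N$. By (4.2) and (4.3),
$$\Lambda_{k-t'}(Z_0,Z_1)=\Omega(T).$$
The rest of $\pi$ is uniform on $N-L$ points, and $Z_1=o(N-L)$. By Fact 4.2, w.h.p. it has a cycle length in $(Z_0,Z_1]$ that does not divide $k-t'$. ∎

### 4.4 Proof of achievability

*Proof of Theorem 3.1, Part 3.* Let $\lambda\ge(1+\varepsilon)\lambda_\infty$. If $\lambda_\infty=\log(N/b)$, the expected number of unsampled vertices is $Ne^{-\lambda}=o(b)$. W.h.p. the learner can query them all.

Otherwise $e^\lambda\ge m^{1+\varepsilon}$. By Fact 4.2, w.h.p. $\pi$ has a cycle with length in $[m,m\log N]$. Given $\pi$, one such cycle lies entirely in $D$ with probability at least $1-e^{-\lambda}m\log N=1-o(1)$. The learner computes $\pi^k$ on that cycle. ∎

*Proof of achievability in Part 2.* Let $(1+\varepsilon)\lambda_{|t|}\le\lambda\le(1-\varepsilon)\lambda_\infty$. Use the batch and the $m$ vertices given by Lemma 4.4(b) with $j=|t|$.

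For a chosen vertex $r$ on a closed cycle, output $(r,M^k(r))$. For one on an open path, output $(r,M^t(r))$ if $t\ge0$, and $(M^{|t|}(r),r)$ if $t<0$. The starts are distinct by injectivity.

By Lemmas 4.3 and 4.6(b), w.h.p. every open path used lies on a cycle longer than $y=Y/\log^{C+1}N$. In that case the list is correct on $\mathcal E_{k-t}(y)$. By Lemma 4.7(a), this event has probability $e^{-\Lambda_{k-t}(Y,N)}+o(1)$. ∎

### 4.5 Proof of the lower bounds and the depth barrier

*Proof of Theorem 3.1, Part 1, and of the inequality in Part 2.* Both hypotheses imply $\lambda\le(1-\varepsilon)\lambda_\infty$. Fix a learner, which we may assume outputs distinct starts. Condition on a transcript with regular $M$.

At most $w\le m/2$ starts lie on closed cycles. The starts therefore meet $s\ge m/(2w)\to\infty$ open paths. By Lemma 4.5, a list that is not aligned succeeds with conditional probability $o(1)$.

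Suppose that the list is aligned with offset $t'$. Then $|t'|<w\le Z_1$ and $W_{|t'|}(M)\ge m$. Put $y=Y\log^6N\le Z_0$. By Lemma 4.6(a), w.h.p. every cycle longer than $y$ contains a start on an open path. In that case, correctness of the list implies $\mathcal E_{k-t'}(y)$.

Now average over transcripts. Since $\mathcal E_{k-t'}(y)\subseteq\mathcal E_{k-t'}(Z_0)$, Lemma 4.7(b) excludes all $t'\ne t$ simultaneously. Hence
$$\mathbb P[\text{success}]\le\mathbb P\big[W_{|t|}(M)\ge m\ \text{ and }\ \mathcal E_{k-t}(y)\big]+o(1).$$
Lemma 4.4(a) gives Part 1. Lemma 4.7(a) gives the inequality in Part 2. ∎

Two more pieces of notation are needed for the corollary. Put
$$G_K(y)=\sum_{d\in\mathcal P(K)}\frac1d\log\frac N{\max\{d,y\}} .$$
By Lemma A.1(c),
$$\Lambda_K(y,N)=(1+o(1))G_K(y)+o(1)\qquad\text{whenever }\beta(K)\to0. \tag{4.4}$$

For a set $\mathcal R$ of primes at most $N$, let $K_{\mathcal R}$ be $\operatorname{lcm}(1,\dots,N)$ with all factors from $\mathcal R$ removed. Then $\mathcal P(K_{\mathcal R})=\mathcal R$. By (4.2) and (2.3),
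$$K_{\mathcal R}+t\ \text{ has alias }t\qquad\text{whenever }\sum_{p\in\mathcal R}\frac1p\to0\text{ and }|t|\le N. \tag{4.5}$$

*Proof of Corollary 3.2.* For $k>N$, inequality (2.2) gives $Q_k=Q_\infty$, so Part 1 follows from Theorem 3.1, Part 3.

For $k\le N$, we have $t=k$ and $\Lambda(k,q)=0$. We may assume that $Q_k/Q_\infty$ converges. If the limit is one, Theorem 3.1, Part 3, applies with a smaller margin. Otherwise, apply Theorem 3.1, Part 2, at $\lceil(1+\varepsilon')Q_k\rceil$ for a small fixed $\varepsilon'$, and use monotonicity in $q$. This proves Part 1.

For Part 2, depths $k\le N$ contribute $o(1)$ by Theorem 3.1, Part 1. Put $z=Ne^{-cT}$, let $N<k\le e^z$, and write $K=k-t\in[1,2k]$. It suffices to show that $\Lambda(k,q)\ge c^2/2-o(1)$. We may assume that $\Lambda(k,q)$ is bounded, in which case $\beta(K)\to0$ by (4.3).

At most $z$ primes in $(z\log N,N]$ divide $K$. Together they contribute at most $cT/\log N=o(1)$ to $\sum_p p^{-1}\log(N/p)$. Every other prime in that interval belongs to $\mathcal P(K)$ and exceeds $Ne^{q/N}/m$. By (4.4) and Lemma A.2,
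$$\Lambda(k,q)\ge(1-o(1))\sum_{z\log N<p\le N}\frac{\log(N/p)}p-o(1)=\frac{c^2}2-o(1).$$

For the matching example, let $\mathcal R$ be the set of primes in $(z/\log N,N]$, and take $k=K_{\mathcal R}$. This is a product of at most $z/\log N$ factors, each at most $N$, so $k\le e^z$. Mertens' theorem gives $\beta(k)=O(1/T)$. Thus the alias is $0$ by (4.5), and $\Lambda(k,0)\to c^2/2$ by (4.4) and Lemma A.2. For $q=0$ and $t=0$, the learner of Section 4.4 needs no queries and may output $(1,1),\dots,(m,m)$. It succeeds with probability $e^{-c^2/2}+o(1)$.

Finally, if the ratio in the last assertion tends to infinity, apply Part 2 with arbitrarily large $c$. If it is at most some $c>0$ along a subsequence, the example violates the $0$–$1$ law along that subsequence. ∎

## 5 Limiting Curves and Adaptive Queries

Past the barrier, the transition need not be a single jump. Its shape is still restricted.

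Call $(\theta_0,g)$ *admissible* if $\theta_0\in[0,\kappa]$ and $g:(0,\gamma)\to[0,\infty)$ is concave and nonincreasing. A sequence of depths $k_N$ *has curve* $(\theta_0,g)$ if
$$S(k_N,\lfloor\theta N\log N\rfloor)\longrightarrow\begin{cases}0,&0<\theta<\theta_0,\\ e^{-g(\theta)},&\theta_0<\theta<\kappa,\\ 1,&\theta>\kappa.\end{cases}$$

**Theorem 5.1 (Classification of limiting curves).** *Fix $0<\delta\le\gamma<1$.*

- **Part 1 (Necessity).** *Every sequence of depths has an admissible curve along some subsequence.*
- **Part 2 (Realization).** *Every admissible pair is the curve of some sequence of depths.*

*Proof.* For Part 1, put $K=k_N-t$. If $\Lambda_K(Z_0,Z_1)\to\infty$ along a subsequence, Theorem 3.1 gives the curve $(\kappa,0)$ there. Otherwise $\beta(K)\to0$ by (4.3). Define
$$g_N(\theta)=\sum_{d\in\mathcal P(K)}\frac1d\min\{\log(N/d),\ (\gamma-\theta)\log N\},\qquad0\le\theta\le\gamma .$$
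At $q=\lfloor\theta N\log N\rfloor$, the cutoff $Ne^{q/N}/m$ is asymptotic to $N^{1-\gamma+\theta}$. So for $\theta<\kappa$, equation (4.4) gives
$$\Lambda(k_N,q)=(1+o(1))g_N(\theta)+o(1).$$

Each $g_N$ is nonnegative, concave, and nonincreasing. Therefore
$$(1-\theta/\gamma)g_N(0)\le g_N(\theta)\le g_N(0).$$
If $g_N(0)$ is unbounded, a subsequence again has curve $(\kappa,0)$. If it is bounded, Helly's selection theorem gives a subsequence on which $g_N\to g$ pointwise and $Q_{|t|}/(N\log N)\to\theta_0$. The pair $(\theta_0,g)$ is admissible, and Theorem 3.1 shows that it is the curve.

For Part 2, first suppose that
$$g(\theta)=\sum_{i=1}^Ja_i\min\{u_i,\gamma-\theta\}, \tag{5.1}$$
where $J\ge0$, the $a_i$ are positive, and the $u_i\in(0,\gamma)$ are distinct. Put $z_i=1-u_i$. Let $\mathcal R$ consist of the primes in the intervals $(N^{z_i},e^{a_iz_i}N^{z_i}]$. By the prime number theorem, the primes in the $i$th interval have reciprocal sum $(a_i+o(1))/\log N$.

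Take $k_N=K_{\mathcal R}+\lfloor N^{\theta_0}\rfloor$. By (4.5), its alias is $t=\lfloor N^{\theta_0}\rfloor$. By (2.2), $Q_t/(N\log N)\to\theta_0$. Also $g_N\to g$, so Theorem 3.1 gives the required curve.

For a general $g$, extend it by $g(\gamma)=0$, which preserves concavity and monotonicity. Interpolate linearly at the points $\gamma/J,2\gamma/J,\dots,\gamma$, and continue by a constant to the left. These functions have the form (5.1) and converge to $g$ on $(0,\gamma)$.

Letting $J$ grow slowly enough with $N$ gives the required limits at all rational $\theta\ne\theta_0$ in $(0,\kappa)$. Monotonicity of $S$ in $q$ and continuity of $g$ extend them to the remaining $\theta$. ∎

The height of the barrier comes from the learner's need to use many paths. An adaptive learner can put its whole list on one path, and then it only has to bet on one cycle.

We use Dickman's theorem [11, Chapter III.5]. For fixed $u>1$, the proportion of integers in $[N]$ with no prime factor above $N^{1/u+o(1)}$ tends to a positive constant $\rho(u)$.

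**Proposition 5.2 (The barrier for adaptive learners).** *Fix $u>1$. Replace the batch by $B\ge m-1$ fully adaptive queries, and assume $q+B=o(N)$. The largest success probability over all learners and all depths $N\le k\le\exp(N^{1/u})$ tends to $\rho(u)$.*

*Proof.* Each new edge closes a cycle with conditional probability at most $1/(N-q-B)$. So w.h.p. the final $M$ has no closed cycle. It has $n=(1-o(1))N$ open paths, and its completion is still conditionally uniform.

Consider the first output pair. If it joins different paths, Lemma 4.5(a) bounds its success probability by $1/n$. Otherwise it has an offset $t'$ with $|t'|<N$. It is then correct exactly when the length of its cycle divides $K=k-t'\in[1,2k]$. For a fixed ordering in $(\ast)$, this length is strictly increasing in $i$. The conditional success probability is therefore at most $\tau_N(K)/n$.

The integer $K$ has $O(N^{1/u})$ distinct prime factors. Replace its $i$th smallest prime factor by the $i$th prime. This maps its divisors in $[N]$ injectively to integers in $[N]$ with no prime factor above $N^{1/u+o(1)}$. Hence $\tau_N(K)\le(\rho(u)+o(1))N$.

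Conversely, let $\mathcal R$ be the set of primes in $(N^{1/u}/\log N,N]$. Then $k=K_{\mathcal R}$ lies in the allowed range. Follow the orbit of $1$ for $m-1$ steps, and output $(r,r)$ for each vertex visited. The cycle length is uniform on $[N]$. It is at least $m$ and divides $k$ with probability $\rho(u)+o(1)$. ∎

At these depths and sample sizes, Corollary 3.2 gives success probability $o(1)$ in the one-batch model.

## 6 Related Work and Model Boundary

**List recovery at fixed depth.** The closest work is [12]. It introduced the model, proved Fact 4.1, and asked about $k\to\infty$. The packing step and the charging of walks to collisions in Lemma 4.4 follow its ideas. Its last-fresh-edge lemma bounds the probability of one unforced guess, and becomes vacuous by depths of order $\sqrt N$. Lemmas 4.5–4.7 take the place of that step.

**Orders of random permutations.** Erdős and Turán [8] showed that the largest prime factor of the order of a typical permutation is $Ne^{-\Theta(\sqrt{\log N})}$. This explains the location of our barrier. The example in Corollary 3.2 is a Poisson form of their observation, and we claim no novelty for that calculation. Our contribution there is the converse: samples, a batch, and an arbitrary guessing rule do no better below the threshold.

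The Poisson approximation is due to Arratia and Tavaré [1], and Ford [9] gives a modern account. Conditioning on one cycle is a standard way to bound the probability that the order divides a given integer; see, for example, Beker [3]. The deletion and reinsertion of a path in Lemma 4.5 is the Chinese restaurant construction of Dubins and Pitman.

**Iterated permutations in cryptography.** Bard, Ault, and Courtois [2] exploit the fact that exponents with many divisors create many fixed points. This is the bet with offset zero. Minaud and Seurin [10] bound the advantage in distinguishing a power of a random permutation from a uniform one. Their adversary queries the power, whereas our learner queries $\pi$.

**Chains and order finding.** Chung, Fehr, Huang, and Liao [5] bound parallel chain finding in a random oracle. Carolan, Gilani, and Vempati [4] give a parallel lower bound for pointer chasing using random permutations. Cleve [6] studies order finding with queries to powers. Demay, Gaži, Maurer, and Tackmann [7] study how to force many oracle calls per evaluation. The table compares the nearest settings.

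| Line of work | Access | Objective |
|---|---|---|
| Fixed-depth recovery [12] | samples and one batch | $m$ pairs of $\pi^k$, $k$ fixed |
| Permutation orders [3, 8] | none | law of the order of $\pi$ |
| Iterated permutations [2, 10] | evaluations of a power | distinguishing or cryptanalysis |
| Parallel chains [4, 5] | rounds of queries | one chain or its endpoint |
| This paper | samples and one batch | $m$ pairs of $\pi^k$, every $k$ |

## 7 Discussion and Open Problems

Counting revealed walks determines the sample threshold far beyond polynomial depth, and Corollary 3.2 identifies the point at which it stops doing so for every depth. From there on, the arithmetic of $k$ matters. It enters only through the alias $t$ and the prime powers missing from $k-t$.

**Limitations.** The main results assume a polynomial list size, the budget $b=m-h$, and one batch. Three questions are not settled here.

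1. *Critical windows.* Theorem 3.1 does not describe the jumps at $(1+o(1))Q_{|t|}$ and $(1+o(1))Q_\infty$.
2. *Short lists.* Our regularity estimates use polynomial slack in $m$. Where is the depth barrier when $m=N^{o(1)}$?
3. *Between the two barriers.* One batch gives the barrier $\log k=Ne^{-\Theta(\sqrt{\log N})}$. With $m-1$ adaptive queries, guessing already works at $\log k=N^{1/u}$ for every fixed $u>1$. How does the barrier move with the number of rounds?

## Appendix A. Arithmetic Estimates

Lemma A.1 supplies (4.3) and (4.4), and Lemma A.2 supplies the constant in Corollary 3.2. We keep the notation of Sections 4.3 and 4.5. Both proofs use Mertens' theorem in the form
$$\sum_{p\le y}\frac1p=\log\log y+\text{const}+O(1/\log y).$$

### A.1 Harmonic Sums over Nondivisors

**Lemma A.1.** *Let $K$ be an integer, put $\beta=\beta(K)$, and let $1\le y\le z\le N$. Then:*

(a) $\Lambda_K(y,z)\le\beta\,(1+\log(z/y))$.

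(b) $\min\{\beta,\frac12\}=O\big((1+\Lambda_K(Z_0,Z_1))/T\big)$, *with an absolute implied constant.*

(c) *If $\beta\le1$, then* $(1-\beta)G_K(y)-2\beta\le\Lambda_K(y,N)\le G_K(y)+\beta$.

*Proof.* For real $v\ge1$, we have $\log v\le\sum_{i\le v}1/i\le1+\log v$. Hence, for every integer $d\ge1$,
$$\bigg|\sum_{y<\ell\le z,\ d\mid\ell}\frac1\ell-\frac1d\Big(\log\frac z{\max\{d,y\}}\Big)_+\bigg|\le\frac1d. \tag{A.1}$$
Summing over $d\in\mathcal P(K)$ proves (a) and the upper bound in (c).

Distinct $d,d'\in\mathcal P(K)$ are coprime. By (A.1), their common multiples in $(y,N]$ have reciprocal sum at most
$$\frac1{dd'}\Big(1+\log\frac N{\max\{d,y\}}\Big).$$
Bonferroni's inequality therefore gives
$$\Lambda_K(y,N)\ge G_K(y)-\beta-\beta\,(G_K(y)+\beta),$$
which completes (c).

For (b), consider first the elements of $\mathcal P(K)$ above $Z_0$. The primes among them contribute $O(1/T)$ to $\beta$, by Mertens' theorem. The higher powers contribute at most $\sqrt N/Z_0=O(1/T)$.

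Let $\beta_0$ be the contribution of the elements at most $Z_0$. Each reciprocal is at most $\frac12$, so some subset of these elements has reciprocal sum $\beta'$ with
$$\min\{\beta_0,\tfrac12\}\le\beta'\le1 .$$
Put $R=\log(Z_1/Z_0)\sim T$. Applying (A.1) and Bonferroni's inequality to this subset gives
$$\Lambda_K(Z_0,Z_1)\ge\beta'(R-1)-\frac{\beta'^2}2(R+1)\ge\frac{\beta'(R-3)}2 .$$
Since $\min\{\beta,\frac12\}\le\beta'+O(1/T)$, part (b) follows. ∎

### A.2 The Contribution of the Largest Primes

**Lemma A.2.** *Fix $c>0$ and let $V=(c+o(1))\sqrt{\log N}$. Then*
$$\sum_{Ne^{-V}<p\le N}\frac{\log(N/p)}p\longrightarrow\frac{c^2}2 .$$

*Proof.* Uniformly for $0\le v\le V$, Mertens' theorem gives
$$\sum_{Ne^{-V}<p\le Ne^{-v}}\frac1p=\log\frac{\log N-v}{\log N-V}+O\Big(\frac1{\log N}\Big)=\frac{V-v+O(1)}{\log N}.$$
Integrate over $v\in[0,V]$. The left side becomes the sum in the statement. The right side becomes $(V^2/2+O(V))/\log N$, which tends to $c^2/2$. ∎
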